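\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{The optimality gap of $(s,S)$ hiring policies in workforce planning with fixed recruitment costs and heterogeneous turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Rossi, Martin-Barragan and Tarim proved that $(s,S)$ hiring is optimal when all employees share one resignation probability. We study the nonstationary problem in which this probability depends on tenure, grade, personal traits, workload and a random labour market, so that the state is the entire personnel file. We assume that resignation probabilities lie within a constant factor of a small number $p$, that consecutive cohorts behave similarly, and that workload effects and cost ratios are bounded. The staffing requirement is of order $W$, changes gradually, and falls more slowly than natural wastage. We prove that the $(s,S)$ policy of a suitably calibrated binomial model, which uses no individual records, costs only $O(Kp+h+hp\sqrt W)$ per period more than the best policy that knows every employee's record. Here $K$ is the fixed hiring cost and $h$ is the salary. Under frequent review ($p\sqrt W\le1$), the bound is independent of the size of the organisation. We also show that the term $Kp$ is attained and that growth like $\sqrt W$ is unavoidable for fixed $p$. Under rapid downsizing, every policy that ignores individual records can lose order $h\sqrt W$ per period, however frequent the review.
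\end{abstract}

\section{Introduction}

Recruitment is commonly planned from a headcount and an aggregate turnover rate. Yet employees are not equally likely to leave. Separation rates vary with tenure and across individuals (Farber, 1994), and staff availability responds to workload (Green et al., 2013). A planner who acts on headcount alone is therefore discarding information, and would like to know what this costs.

When each recruitment campaign carries a fixed cost, the natural headcount rule is the $(s,S)$ policy of Scarf (1960). Chen et al. (2026) prove that it is optimal under binomial turnover. They favour a headcount model because individual histories are sensitive and expensive to maintain. They leave open what becomes of the $(s,S)$ structure when turnover depends on tenure, workload or labour-market conditions. The practical reach of their theorem rests on this question, since the theorem says nothing once two employees differ.

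The difficulty is that hiring changes the composition of the workforce, and hence future turnover. A well-informed planner can both forecast departures and influence them. Moreover, the number of high-risk employees in a workforce of size $W$ fluctuates by about $\sqrt W$. One might therefore expect the value of personnel records to grow like $\sqrt W$, which is the order of the whole cost of batching recruitment. We show that, in a regular and frequently reviewed organisation, it stays bounded.

Our contributions are as follows. The first three hold under Assumptions (A1)--(A4) below, namely bounded relative risks and workload effects, gradual requirements without rapid downsizing, similar consecutive cohorts, and bounded cost ratios with short periods.

\begin{itemize}
\item We reduce a general individual-level model to a binomial model, using two renewal recursions that do not involve the hiring policy.
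\item We prove that the $(s,S)$ policy of this binomial model is within $O(Kp+h+hp\sqrt W)$ per period of the fully informed optimum, uniformly in the horizon. If $p\sqrt W\le1$, the loss over a typical length of service is the cost of a bounded number of campaigns and employees, whatever the value of $W$.
\item We deduce asymptotic optimality even after the reference payroll is removed from the objective. This holds when the economic batch is large, covers at least one period's wastage, and is small relative to the workforce.
\item We give lower bounds. In particular, the size-independent guarantee fails under rapid downsizing for every policy that ignores individual records.
\end{itemize}

The mechanism is simple to describe. Campaigns of size $B\approx\sqrt{KpW/h}$ take place every $\tau\approx B/(pW)$ periods. We show that no policy that stays within about $B$ of the requirement can shift expected departures by more than $O(pB)$ per period, apart from noise. We also show that one unexpected departure costs $O(h\tau)$. The product is $O(hB^2/W)=O(Kp)$, in which $W$ cancels.

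Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} presents the problem and the policy. Section~\ref{sec:prop} proves the main theorem, Section~\ref{sec:limits} examines its limits, and Section~\ref{sec:concl} concludes.

\section{Literature Review}\label{sec:lit}

Three streams of research are relevant.

\textit{Inventory-inspired workforce planning.}
The closest work is Chen et al. (2026), whose $K$-convexity theorem supplies the $(s,S)$ form of our policy. Gans and Zhou (2002) obtain state-dependent hire-up-to policies for employees who learn and leave. They also observe numerically that a heuristic based on average behaviour often performs well. Ahn et al. (2005) treat discrete heterogeneous workers, while Arlotto et al. (2014) and Lee et al. (2026) study learning about individual productivity. The renewal description of posts used in our calibration is classical (Bartholomew, 1982). We know of no earlier guarantee for a headcount policy with both fixed costs and heterogeneous turnover.

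\textit{Inventory with an age structure.}
In perishable inventory with fixed costs, optimal orders depend on the whole age vector (Nahmias, 1978), and constant-factor approximations are known (Zhang et al., 2016). Bu et al. (2023) prove asymptotic optimality of base-stock policies without fixed costs. These models have fixed lifetimes and exogenous demand, whereas our depletion consists entirely of random departures.

\textit{Approximation of dynamic programs.}
Losses that do not grow with system size are familiar in revenue management (Jasin and Kumar, 2012; Vera and Banerjee, 2021). We use several standard devices: comparing transition laws through Lipschitz value functions (M\"uller, 1997), coupling renewal processes (Lindvall, 1992), the tail bound of Kingman (1970), and the postponement argument of Veinott (1966). The new ingredients are Lemma~\ref{lem:dep}, which controls turnover under every policy at once, and Lemma~\ref{lem:value}, which bounds the marginal value of an employee by the length of a hiring cycle.

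\section{Problem setting}\label{sec:model}

We write $z^+=\max(z,0)$ and $z^-=(-z)^+$. The \emph{distance} between two distributions is the minimum of $\E|X-X'|$ over their couplings. The notations $X\lesssim Y$ and $O(\cdot)$ hide constants that depend only on the parameter $\Gamma$ introduced below.

\subsection{Problem description}

The horizon consists of periods $1,\dots,T$. The labour market is an exogenous process $\xi=(\xi_1,\dots,\xi_T)$ with finitely many paths. Its history $\xi^t=(\xi_1,\dots,\xi_t)$ is known at the start of period $t$ and determines the real-valued requirement $W_t$. We write $\E_t$ for expectation given $\xi^t$. The organisation hires $Q_t$ people, which raises the headcount from $x_{t-1}$ to $y_t=x_{t-1}+Q_t$. Then $D_t$ employees resign, and $x_t=y_t-D_t$. We put $W_0=x_0$.

Every employee $i$ has a \emph{profile}, which may describe personal traits and an entire future career. Profiles are independent of each other and of $\xi$. They are identically distributed within \emph{cohort} $s$, the people hired in period $s$. The profiles of the initial staff are known at the outset, and those of cohort $s$ are revealed once $Q_s$ has been chosen.

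The \emph{baseline probability} $p_{it}$ is a function of $t$, $\xi^t$, and the cohort and profile of $i$. The \emph{actual probability} $p'_{it}$ also reflects workload, and may depend on the whole history $\mathcal F_t$ observed after hiring in period $t$. An employee who is present resigns if $U_{it}\le p'_{it}$. The $U_{it}$ are independent uniform variables on $[0,1]$, independent of profiles and of $\xi$, and not observed in advance.

A policy may use all observed information and may randomise. With fixed cost $K\ge0$, unit recruitment cost $c\ge0$, salary $h>0$ and shortage penalty $\pi$, its expected cost is
\[
J=\E\Big[\sum_{t=1}^T\big(K\ind\{Q_t>0\}+cQ_t+hx_t+\pi(W_t-x_t)^+\big)-cx_T\Big].
\]
This is the objective of Chen et al. (2026) with the usual terminal credit. Let $J^*$ be its infimum over all policies. With $\ell_t(x)=h(x-W_t)^++(\pi-h)(W_t-x)^+$, we have
\begin{equation}\label{eq:J}
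J=\E\sum_t\big(K\ind\{Q_t>0\}+\ell_t(x_t)+hW_t+cD_t\big)-cx_0 .
\end{equation}

\subsection{Assumptions}

Fix a path of $\xi$, use baseline probabilities, and average over profiles. For $t\ge s\ge1$, let $F_s(t)$ be the probability that a member of cohort $s$ is present at the start of period $t$. Let $f_s(t)$ be the probability that this person resigns in period $t$, and put $r_s(t)=f_s(t)/F_s(t)$. Let $F_0(t)$ and $f_0(t)$ be the corresponding probabilities summed over the initial staff. All these quantities depend only on $\xi^t$.

We assume the following on every path, for some $\Gamma\ge2$, $p>0$, $W\ge1$ and $\theta\in[0,\Gamma]$.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Relative risk and workload.} Both $p_{it}$ and $p'_{it}$ lie in $[p,\Gamma p]$, and
\[|p'_{it}-p_{it}|\le\theta p\min\{1,|x_{t-1}-W_{t-1}|/W\}.\]
\item \emph{Requirements.} We have $x_0\le W_1$ and $\Gamma pT\ge1$. For $t\ge1$,
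\[W\le W_t\le\Gamma W,\qquad 1-p+p/\Gamma\le W_{t+1}/W_t\le1+\Gamma p\quad(t<T).\]
\item \emph{Consecutive cohorts.} For $1\le s<T$, \ $\sum_{t>s}F_s(t)\,|r_s(t)-r_{s+1}(t)|\le\Gamma p$.
\item \emph{Costs and period length.} We have $h/\Gamma\le\pi-h\le\Gamma h$ and $c\theta\le\Gamma h$. Moreover $p\le\varepsilon$ and $cp\le\varepsilon h$, where $\varepsilon=\varepsilon(\Gamma)>0$ is the constant in Theorem~\ref{thm:main}.
\end{enumerate}
There is no restriction on $K$.

After enlarging $\Gamma$, Assumption (A3) covers the usual models. It holds if $p_{it}$ is a market factor of order $p$ times a function of tenure with bounded total variation. It also holds if recruits have a common distribution over grades or types, move between them as a Markov chain with probability at most $\Gamma p$ per period, and resign at grade-dependent rates. Indeed, members of cohorts $s$ and $s+1$ can then be given the same career from period $s+1$ on, except with probability $2\Gamma p$. Hence $\sum_{t>s}|F_s-F_{s+1}|\le2\Gamma$ and $\sum_{t>s}|f_s-f_{s+1}|\le2\Gamma^2p$, so the sum in (A3) is at most $4\Gamma^2p$.

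\subsection{Stochastic dynamic programming modelling}

We first calibrate a turnover rate. Define real reference hires $Q^\circ_t$ recursively by $y^\circ_t-d^\circ_t=W_t$, where
\[
y_t^\circ=F_0(t)+\sum_{s=1}^tQ^\circ_sF_s(t),\qquad
d_t^\circ=f_0(t)+\sum_{s=1}^tQ^\circ_sf_s(t).
\]
By induction $Q_t^\circ\ge0$, because the staff already in place leave at most $(1-p)W_{t-1}\le W_t$ survivors. Therefore
\[
\bar p_t:=d_t^\circ/y_t^\circ\in[p,\Gamma p],\qquad y^\circ_t=W_t/(1-\bar p_t).
\]
The \emph{reference cost} $J^\circ=\E\sum_t(hW_t+cd_t^\circ)-cx_0$ does not depend on the policy.

Next consider a post opened in period $s$ and refilled at the start of the period following each resignation. The probability that it loses its occupant in period $t\ge s$ satisfies
\[
\rho_s(t)=f_s(t)+\sum_{u=s}^{t-1}f_s(u)\rho_{u+1}(t),
\]
and we set $\rho_s(t)=0$ for $t<s$. Put $b_s=\sum_{t\le T}(\rho_s(t)-\rho_{s+1}(t))$ and $\kappa_s=\E_s b_s$. Thus $\kappa_s$ is the expected number of additional resignations caused by employing one more person in period $s$ alone.

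The \emph{calibrated model} is the following dynamic program.

\medskip\noindent\textbf{States and actions.} The state is the headcount $x$, together with $\xi^t$. The action is a level $y\ge x$.

\medskip\noindent\textbf{Transition.} The next headcount is $y-\omega$, where $\omega\sim\Bin(y,\bar p_t)$.

\medskip\noindent\textbf{Immediate cost.} The cost is $K\ind\{y>x\}+L_t(y)$, where $L_t(y)=\E_t\,\ell_t(y-\omega)+c\kappa_t(y-y_t^\circ)$.

\medskip\noindent\textbf{Bellman's equation.} With $C_{T+1}=0$,
\begin{equation}\label{eq:bellman}
G_t(y)=L_t(y)+\E_t\,C_{t+1}(y-\omega),\qquad C_t(x)=\min_{y\ge x}\{K\ind\{y>x\}+G_t(y)\}.
\end{equation}

We use two results of Chen et al. (2026, Lemma 3(c) and the proof of Theorem 1). First, if $g$ is $K$-convex on $\mathbb N$, then so is $y\mapsto\E g(y-\omega)$. Second, if $G_t$ is $K$-convex and tends to infinity, then $C_t$ is $K$-convex and the smallest optimal action is an $(s,S)$ rule. In this rule $S_t$ is the smallest minimiser of $G_t$, and $s_t$ is the smallest $x$ with $G_t(x)\le G_t(S_t)+K$.

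The first result with $K=0$ shows that $L_t$ is convex. Inequality \eqref{eq:L} below shows that $L_t$ is nonnegative and tends to infinity. Averaging over $\xi_{t+1}$ preserves $K$-convexity, as in Sethi and Cheng (1997). By induction, an $(s,S)$ rule is therefore optimal in \eqref{eq:bellman}.

The \emph{calibrated policy} applies this rule to the real workforce: it hires up to $S_t$ exactly when $x_{t-1}<s_t$. Its thresholds depend only on $t$ and $\xi^t$. We denote its true cost by $J^{sS}$, and we write $V=\E C_1(x_0)$.

\section{Mathematical properties}\label{sec:prop}

We first show that real departures are close to calibrated ones under every policy. We then bound the marginal value of an employee, and combine the two estimates. In all lemmas and proofs we take $h=1$ and assume (A1)--(A4), with $\varepsilon\le1/(16\Gamma^3)$ reduced further where stated. Define
\[
\lambda=pW,\qquad B=1+\lambda+\sqrt{K\lambda}+Kp,\qquad \tau=\min\{B/\lambda,\,1/p\}.
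\]
These are the scales of departures per period, of a campaign and of a hiring cycle. They satisfy
\begin{equation}\label{eq:scales}
1\le\tau\le1/p,\qquad K\le B\tau,\qquad\lambda\tau\le B,\qquad 0\le y_t^\circ-W_t\le2\Gamma^2\lambda .
\end{equation}

\subsection{Stability of aggregate turnover}

\begin{lemma}\label{lem:echo}
On every path of $\xi$, $\sum_t|\rho_s(t)-\rho_{s+1}(t)|\le2\Gamma^2p$ for all $s$. Moreover, for any real $v_1,\dots,v_T$, the sequences $n_t=\sum_{s=1}^tv_sF_s(t)$ and $d_t=\sum_{s=1}^tv_sf_s(t)$ satisfy
\begin{equation}\label{eq:echo}
d_t=\sum_s\big(\rho_s(t)-\rho_{s+1}(t)\big)n_s .
\end{equation}
\end{lemma}

\begin{proof}
Couple posts opened in periods $s$ and $s+1$ through one uniform variable per period. An occupant hired in period $j$ leaves in period $t$ if this variable is at most $r_j(t)$. Once both posts lose their occupants in the same period, they coincide forever. The sum to be bounded is at most the expected number of periods in which exactly one post loses its occupant.

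With probability at most $\Gamma p$, the first post loses its occupant in period $s$, and the posts coincide thereafter. The probability that this does not happen and that the first later departure is unmatched is at most $\Gamma p$, by (A3). Given the past, and given that a departure occurs in a period after $s$, both occupants leave with probability at least $1/\Gamma$. A run of unmatched departures thus has mean length at most $\Gamma$. The total is at most $\Gamma p+\Gamma^2p$.

If $v$ is the sequence of expected hires into a post opened in period $j$, then $n_t=\ind\{t\ge j\}$ and $d_t=\rho_j(t)$, so \eqref{eq:echo} holds. These $T$ sequences form a basis, and \eqref{eq:echo} is linear in $v$.
\end{proof}

In particular $c|\kappa_t|\le1/(8\Gamma)$. Since $|x-W_t|/\Gamma\le\ell_t(x)\le\Gamma|x-W_t|$, Jensen's inequality and the binomial variance give
\begin{equation}\label{eq:L}
\frac{|y-y_t^\circ|}{4\Gamma}\le L_t(y)\lesssim|y-y_t^\circ|+\sqrt\lambda .
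\end{equation}
Adding one employee also shows that $|L_t(y+1)-L_t(y)|\le\Gamma+1$.

For a policy in the real system, let $\Delta_t$ be the distance between the law of $D_t$ given $\mathcal F_t$ and $\Bin(y_t,\bar p_t)$. Clearly $\Delta_t\le\Gamma py_t$. Put
\[
A=\E\sum_t\big(K\ind\{Q_t>0\}+\ell_t(x_t)+c\kappa_t(y_t-y_t^\circ)\big).
\]

\begin{lemma}\label{lem:dep}
Every policy of finite cost satisfies
\[
\sum_t\E\Delta_t+|J-J^\circ-A|\lesssim p\,\big(A^++T\sqrt W\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal X=\sum_t\E|x_t-W_t|$, $\mathcal Y=\sum_t\E|y_t-y^\circ_t|$ and $\mathcal N=\mathcal X+\mathcal Y+T\sqrt W$. These are finite. Let $H_t=\E[D_t\mid\mathcal F_t]$ be the sum of the $p'_{it}$ over the employees present.

\emph{Step 1: removing workload effects.} Give each employee a shadow, who joins at the same time and leaves in the first period with $U_{it}\le p_{it}$. Let $\tilde y_t$ count the shadows present in period $t$, and let $\tilde H_t$ be the sum of their $p_{it}$. Let $\nu$ be the expected number of pairs $(i,t)$ such that $i$ is present and $U_{it}$ lies between $p_{it}$ and $p'_{it}$. By (A1),
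\[
\nu\le\theta p\sum_t\E\big(y_t^\circ|x_{t-1}-W_{t-1}|/W+|y_t-y^\circ_t|\big)\lesssim\theta p\,\mathcal N .
\]
An employee and the shadow can separate only at such a pair. The one who remains then stays at most $1/p$ further periods on average. Hence
\begin{equation}\label{eq:shadow}
\sum_t\E|y_t-\tilde y_t|\le\nu/p,\qquad\sum_t\E|H_t-\tilde H_t|\le(1+\Gamma)\nu .
\end{equation}
Since $y^\circ_t\le2\Gamma W$ and $\sqrt{2\Gamma W+a}\le\sqrt{2\Gamma W}+a$ for $a\ge0$, it follows that $\sum_t(\sqrt{\E y_t}+\sqrt{\E\tilde y_t})\lesssim\mathcal N$.

\emph{Step 2: removing noise.} Put $n_t=F_0(t)+\sum_{s=1}^tQ_sF_s(t)$ and $d_t=f_0(t)+\sum_{s=1}^tQ_sf_s(t)$. Given $\xi$, the profiles and uniforms of cohort $s$ are independent of $Q_1,\dots,Q_s$ and of all earlier cohorts. The contributions of different cohorts to $\tilde y_t-n_t$ are therefore centred and orthogonal, and the same holds for $\tilde H_t-d_t$. Both differences have mean zero given $\xi$, and
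\[
\E(\tilde y_t-n_t)^2\le\E\tilde y_t,\qquad\E(\tilde H_t-d_t)^2\le\Gamma^2p^2\,\E\tilde y_t .
\]
With Step 1 this gives $\sum_t\E|n_t-y^\circ_t|\lesssim\mathcal N$. Lemma~\ref{lem:echo} with $v=Q-Q^\circ$ then gives $\sum_t\E|d_t-d^\circ_t|\lesssim p\mathcal N$. Consequently
\begin{equation}\label{eq:H}
\sum_t\E|H_t-d_t^\circ|\lesssim p\mathcal N .
\end{equation}

\emph{Step 3: distance to the binomial law.} Condition on $\mathcal F_t$, with $y_t\ge1$, and draw $y_t$ values with replacement from the list $(p'_{it})$. A sum of Bernoulli variables with the resampled probabilities is $\Bin(y_t,H_t/y_t)$. Sort both lists and couple corresponding Bernoulli variables. The expected difference between the sums is at most $\int_0^{\Gamma p}\E|N^*(z)-N(z)|\,dz$, where $N(z)$ and $N^*(z)$ count the original and resampled entries not exceeding $z$. Since $N^*(z)\sim\Bin(y_t,N(z)/y_t)$, this integral is at most $\Gamma p\sqrt{y_t}$. Thus
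\[
\Delta_t\le\Gamma p\sqrt{y_t}+|H_t-\bar p_ty_t|\le\Gamma p\sqrt{y_t}+|H_t-d^\circ_t|+\Gamma p|y_t-y_t^\circ|,
\]
and $\sum_t\E\Delta_t\lesssim p\mathcal N$.

\emph{Step 4: recruitment costs.} By \eqref{eq:J},
\[
J-J^\circ-A=c\,\E\sum_t\big(H_t-d^\circ_t-\kappa_t(y_t-y^\circ_t)\big).
\]
We may replace $\kappa_t$ by $b_t$, because $y_t$ is independent of $\xi$ given $\xi^t$. Step 2 and \eqref{eq:echo} yield
\[
\E\sum_t(\tilde H_t-d^\circ_t)=\E\sum_t(d_t-d^\circ_t)=\E\sum_tb_t(n_t-y_t^\circ)=\E\sum_tb_t(\tilde y_t-y^\circ_t).
\]
By \eqref{eq:shadow} and $|b_t|\le2\Gamma^2p$, we get $|J-J^\circ-A|\lesssim c\nu\lesssim c\theta p\mathcal N\lesssim p\mathcal N$.

\emph{Step 5: bounding $\mathcal N$.} We have $\E[x_t\mid\mathcal F_t]-W_t=(y_t-y^\circ_t)-(H_t-d^\circ_t)$. So \eqref{eq:H} gives $\mathcal Y\le\mathcal X+O(p\mathcal N)$. For small $\varepsilon$ this implies $\mathcal Y\le2\mathcal X+T\sqrt W$. Then $A\ge\mathcal X/\Gamma-\mathcal Y/(8\Gamma)\ge\mathcal X/(2\Gamma)-T\sqrt W$, and hence $\mathcal N\lesssim A^++T\sqrt W$.
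\end{proof}

\subsection{The marginal value of an employee}

The next lemma shows that a slowly falling requirement creates little surplus. It applies to both the real and the calibrated system.

\begin{lemma}\label{lem:over}
Fix a path of $\xi$. Let $\delta\in(0,1]$, $w\ge1$, $a_t>0$ and $q_t\in(0,1)$ satisfy $a_{t+1}\ge(1-(1-\delta)q_t)a_t$. Suppose that $x_0\le a_1+w$ and that no campaign raises the headcount above $a_t+w$. Suppose also that, given the past, employees resign independently with probabilities at least $q_t$. Then $Z_t=(y_t-a_t-w)^+$ satisfies $\Prob(Z_t>z)\le e^{-\delta z}$ for all real $z$.
\end{lemma}

\begin{proof}
We have $Z_1=0$. Add fictitious employees if $y_t<\lceil a_t\rceil$. This shows that $x_t\le a_t+w+Z_t-\beta$, where $\beta\sim\Bin(\lceil a_t\rceil,q_t)$ is independent of the past. Hence $Z_{t+1}\le(Z_t+\chi)^+$ with $\chi=(1-\delta)q_ta_t-\beta$. Now
\[
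\E e^{\delta\chi}\le\exp\big(q_ta_t(\delta-\delta^2-1+e^{-\delta})\big)\le1 .
\]
By induction, $\Prob(Z_{t+1}>z)\le\E e^{-\delta(z-\chi)}\le e^{-\delta z}$ for $z\ge0$. The case $z<0$ is trivial.
\end{proof}

An arbitrary policy may build up a large surplus, where $C_t$ is steep. To handle this we introduce a ceiling $\bar y_t=\lceil W_t+RB\rceil$. The \emph{capped model} is \eqref{eq:bellman} with $L_t(y)$ replaced by $L_t(\min\{y,\bar y_t\})$. Its value function is $\widehat C_t$.

\begin{lemma}\label{lem:value}
There is $R=R(\Gamma)\ge1$ for which the capped cost never exceeds $L_t$ and the following hold.
\begin{enumerate}[label=\normalfont(\alph*)]
\item In both models, the smallest optimal action never hires up to $\bar y_t$ or beyond.
\item For all $t$ and $x$,
\[|\widehat C_t(x+1)-\widehat C_t(x)|\lesssim\tau,\qquad|C_t(x+1)-C_t(x)|\lesssim\tau+(x-\bar y_t)^+/\lambda .\]
\item $V-\E\widehat C_1(x_0)\lesssim T$.
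\item $0\le V\lesssim T\min\{B,\,K+1+\sqrt\lambda\}$.
\end{enumerate}
\end{lemma}

Part (b) does not follow from $K$-convexity, which permits a drop of $K$ between adjacent states. The proof is given in Appendix~\ref{app:value}.

\subsection{The optimality gap of the $(s,S)$ policy}

\begin{theorem}\label{thm:main}
For every $\Gamma\ge2$ there are $\varepsilon,M>0$ such that every instance satisfying {\normalfont(A1)--(A4)} has
\[
0\le J^{sS}-J^*\le M\big(Kp+h+hp\sqrt W\big)T .
\]
The same upper bound holds for $|J^*-J^\circ-V|$. In particular, if $p\sqrt W\le1$, the gap per period is at most $M(Kp+2h)$.
\end{theorem}

\begin{proof}
Write $\mathcal R=1+Kp+p\sqrt W$.

\emph{An arbitrary policy.} Consider a policy of finite cost. The function $\psi_t(x)=\ell_t(x)+\E_t\widehat C_{t+1}(x)$ is $O(\tau)$-Lipschitz by Lemma~\ref{lem:value}(b). The capped Bellman equation therefore gives
\[
\widehat C_t(x_{t-1})\le K\ind\{Q_t>0\}+c\kappa_t(y_t-y^\circ_t)+\E[\psi_t(x_t)\mid\mathcal F_t]+O(\tau)\Delta_t .
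\]
Since $x_t$ is independent of $\xi_{t+1}$ given $\xi^t$, the value functions telescope in expectation. Lemmas~\ref{lem:dep} and~\ref{lem:value}(c) yield
\begin{equation}\label{eq:lower}
A\ge V-O(T)-O(\tau p)\big(A^++T\sqrt W\big).
\end{equation}

\emph{The calibrated policy.} Let $A^{sS}$ be its value of $A$, and let $Z_t=(y_t-W_t-RB)^+$. By Lemma~\ref{lem:value}(a), Lemma~\ref{lem:over} applies with $a_t=W_t$, $q_t=p$ and $\delta=1/\Gamma$. Thus $\E Z_t+\E Z_t^2\lesssim1$.

This policy attains the minimum in \eqref{eq:bellman}. Since $\bar y_{t+1}\ge W_t+RB-\Gamma\lambda$, the function $\ell_t+\E_tC_{t+1}$ is $O(\tau+Z_t/\lambda)$-Lipschitz on $\{0,\dots,y_t\}$. Moreover,
\[
\E[Z_t\Delta_t]/\lambda\le\Gamma\,\E[Z_ty_t]/W\lesssim1+B/W\lesssim1+Kp .
\]
Telescoping as before gives
\begin{equation}\label{eq:upper}
A^{sS}\le V+O(\tau)\sum_t\E\Delta_t+O\big((1+Kp)T\big).
\end{equation}

\emph{The size of the errors.} We claim that there is $\Lambda>0$ with
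\begin{equation}\label{eq:Lambda}
\max\{V,A^{sS}\}\lesssim\Lambda T,\qquad\tau p\,(\Lambda+\sqrt W)\lesssim\mathcal R .
\end{equation}

Suppose first that $K\ge\lambda$ or $\lambda\le1$, and take $\Lambda=B$. Under the calibrated policy, $\tau\E\Delta_t\le\Gamma\tau p\,\E y_t\lesssim\tau p(W+B)\le2B$. The first inequality now follows from \eqref{eq:upper} and Lemma~\ref{lem:value}(d). For the second, note that $B\lesssim1+\sqrt{K\lambda}+Kp$ in this case. If $Kp\le W$, then $Kp\le\sqrt{K\lambda}$, and
\[
\tau p(B+\sqrt W)\le B^2/W+B/\sqrt W\lesssim1+B^2/W\lesssim1+Kp .
\]
If $Kp>W$, then $\tau p\le1$ and $B+\sqrt W\lesssim Kp$.

Suppose instead that $K<\lambda$ and $\lambda>1$, and take $\Lambda=K+\sqrt W$. Now $\tau\le4$, which gives the second inequality. Lemma~\ref{lem:value}(d) gives $V\lesssim\Lambda T$. By \eqref{eq:upper} and Lemma~\ref{lem:dep}, $A^{sS}\le O(\Lambda T)+O(p)(A^{sS})^+$. For small $\varepsilon$ this proves the first inequality.

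\emph{Conclusion.} Combining \eqref{eq:upper}, \eqref{eq:Lambda} and Lemma~\ref{lem:dep} gives $J^{sS}-J^\circ\le V+O(\mathcal RT)$. Now take any policy of finite cost. If $A\le V$, then $A^+\lesssim\Lambda T$, so \eqref{eq:lower} and Lemma~\ref{lem:dep} give $J-J^\circ\ge V-O(\mathcal RT)$. If $A>V$, then for small $\varepsilon$ Lemma~\ref{lem:dep} gives
\[
J-J^\circ\ge(1-O(p))A-O(pT\sqrt W)\ge V-O(p)(V+T\sqrt W)\ge V-O(\mathcal RT).
\]
Both $J^*$ and $J^{sS}$ therefore lie within $O(\mathcal RT)$ of $J^\circ+V$.
\end{proof}

Percentage gaps in total cost are flattered by the payroll, most of which no policy can avoid. The next result removes it.

\begin{corollary}\label{cor:rel}
Assume {\normalfont(A1)--(A4)} and $K\ge hpW$. Let $B_0=\sqrt{KpW/h}$ and $\eta=B_0/W+1/B_0$. If $\eta$ is below a constant depending only on $\Gamma$, then $hB_0T\lesssim J^*-J^\circ$ and
\[
\frac{J^{sS}-J^\circ}{J^*-J^\circ}\le1+O(\eta).
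\]
\end{corollary}

\begin{proof}
Here $p\sqrt W\le\sqrt{Kp}$, so $\mathcal R\lesssim1+Kp=\eta B_0$. By Theorem~\ref{thm:main}, it suffices to show $B_0T\lesssim V$.

Let $k=\lceil B_0/\lambda\rceil\le2B_0/\lambda$. For small $\eta$ we have $pk\le1$, $B_0\ge4\Gamma$ and $T\ge4k$. Divide the horizon into windows of $2k$ periods. In the calibrated model, a window costs at least $\min\{K,\sum_uL_u(X_u)\}$, where $X$ is the headcount path without hiring in that window.

By (A2),
\begin{equation}\label{eq:drift}
y^\circ_{u+1}\ge W_{u+1}/(1-p)\ge(1+p/\Gamma)(1-\bar p_u)\,y_u^\circ .
\end{equation}
Suppose $X_u\le y^\circ_u+B_0/(8\Gamma)$. Iterating \eqref{eq:drift} shows that the conditional mean of $X_{u+k}$ is at most $y^\circ_{u+k}-3B_0/(8\Gamma)$. A binomial median lies between the floor and the ceiling of the mean (Kaas and Buhrman, 1980). So $X_{u+k}\le y^\circ_{u+k}-B_0/(8\Gamma)$ with conditional probability at least $1/2$.

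By \eqref{eq:L}, each of the $k$ pairs $(u,u+k)$ in the window thus costs at least $B_0/(32\Gamma^2)$ with probability at least $1/2$. Since $kB_0\le2K$, the expected cost of the window is at least $kB_0/(64\Gamma^2)$. Summing over windows completes the proof.
\end{proof}

\section{The limits of headcount policies}\label{sec:limits}

Call a policy \emph{blind} if it does not observe profiles. It may still use all past hires and resignations. The calibrated policy is blind.

\begin{proposition}\label{prop:limits}
There are instances of the following three kinds, all with $c=0$, $\pi=2h$ and a deterministic labour market.
\begin{enumerate}[label=\normalfont(\alph*)]
\item For $\Gamma=100$, all small $p$ and all integers $W\ge1$, an instance satisfying {\normalfont(A1)--(A4)} with $K=2hW/p$ and $J^{sS}-J^*\ge KpT$.
\item For $\Gamma=2$, each small $p$ and all integers $W\ge W_{\min}(p)$, an instance satisfying {\normalfont(A1)--(A4)} with $K=0$, in which every blind policy has $J-J^*\ge hp^{3/2}\sqrt W\,T/20$.
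\item For some fixed $\Gamma$, all small $p$ and all even $W$ above an absolute constant, an instance with $K=0$ in which every blind policy has $J-J^*\ge h\sqrt W\,T/40$. It satisfies {\normalfont(A1)--(A4)}, except that the lower bound on $W_{t+1}/W_t$ is weakened to $1-\Gamma p$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. Part (c) allows $p\sqrt W\le1$, where Theorem~\ref{thm:main} would give a gap of $O(h)$ per period. The contrast has an operational explanation. While an organisation keeps replacing leavers, the next campaign corrects any forecasting error. Once it relies on wastage to shrink, a surplus persists, and it pays to know who is likely to stay.

\section{Conclusions}\label{sec:concl}

We have shown that the binomial hiring model remains accurate well beyond identical employees. Under (A1)--(A4), its calibrated $(s,S)$ policy is within $O(Kp+h+hp\sqrt W)$ per period of the fully informed optimum. Under frequent review this bound does not grow with the organisation. Under rapid downsizing, no blind policy has such a guarantee.

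The result bounds the gap and does not assert that an $(s,S)$ policy is exactly optimal. Our constants are not optimised and grow exponentially in $\Gamma$. The worst-case coefficient of $h\sqrt W$ is located only between the orders $p^{3/2}$ and $p$. Finally, grades affect only turnover in our model. Separate requirements and salaries for each grade are a natural next step.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ahn, H.-S., Righter, R., \& Shanthikumar, J. G. (2005). Staffing decisions for heterogeneous workers with turnover. \emph{Mathematical Methods of Operations Research, 62}, 499--514.
\item Arlotto, A., Chick, S. E., \& Gans, N. (2014). Optimal hiring and retention policies for heterogeneous workers who learn. \emph{Management Science, 60}, 110--129.
\item Bartholomew, D. J. (1982). \emph{Stochastic models for social processes} (3rd ed.). Wiley.
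\item Bu, J., Gong, X., \& Chao, X. (2023). Asymptotic optimality of base-stock policies for perishable inventory systems. \emph{Management Science, 69}, 846--864.
\item Chen, Z., Rossi, R., Martin-Barragan, B., \& Tarim, S. A. (2026). The optimality of $(s,S)$ hiring policies in workforce planning with fixed recruitment costs and binomial turnover. arXiv:2607.28171.
\item Farber, H. S. (1994). The analysis of interfirm worker mobility. \emph{Journal of Labor Economics, 12}, 554--593.
\item Gans, N., \& Zhou, Y.-P. (2002). Managing learning and turnover in employee staffing. \emph{Operations Research, 50}, 991--1006.
\item Green, L. V., Savin, S., \& Savva, N. (2013). ``Nursevendor problem'': Personnel staffing in the presence of endogenous absenteeism. \emph{Management Science, 59}, 2237--2256.
\item Jasin, S., \& Kumar, S. (2012). A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. \emph{Mathematics of Operations Research, 37}, 313--345.
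\item Kaas, R., \& Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. \emph{Statistica Neerlandica, 34}, 13--18.
\item Kingman, J. F. C. (1970). Inequalities in the theory of queues. \emph{Journal of the Royal Statistical Society B, 32}, 102--110.
\item Lee, C., Chao, X., \& Duenyas, I. (2026). Sequential hiring of contingent workers through learning-based optimization. arXiv:2606.18438.
\item Lindvall, T. (1992). \emph{Lectures on the coupling method}. Wiley.
\item M\"uller, A. (1997). How does the value function of a Markov decision process depend on the transition probabilities? \emph{Mathematics of Operations Research, 22}, 872--885.
\item Nahmias, S. (1978). The fixed-charge perishable inventory problem. \emph{Operations Research, 26}, 464--481.
\item Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical methods in the social sciences} (pp. 196--202). Stanford University Press.
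\item Sethi, S. P., \& Cheng, F. (1997). Optimality of $(s,S)$ policies in inventory models with Markovian demand. \emph{Operations Research, 45}, 931--939.
\item Veinott, A. F. (1966). On the optimality of $(s,S)$ inventory policies: New conditions and a new proof. \emph{SIAM Journal on Applied Mathematics, 14}, 1067--1083.
\item Vera, A., \& Banerjee, S. (2021). The Bayesian prophet: A low-regret framework for online decision making. \emph{Management Science, 67}, 1368--1391.
\item Zhang, H., Shi, C., \& Chao, X. (2016). Approximation algorithms for perishable inventory systems with setup costs. \emph{Operations Research, 64}, 432--440.
\end{list}

\appendix

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}

All paths in this appendix follow the calibrated dynamics. We first bound how long a workforce can remain near its requirement without hiring.

\begin{lemma}\label{lem:occ}
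Let $X_u$, $u\ge t$, be the start-of-period headcount when nobody is hired. If $w\ge B$ and $X_t\le W_t+w$, then on every path of $\xi$,
\[
\sum_{u=t}^T(1-p)^{u-t}\,\Prob(X_u>W_u-w)\lesssim\min\{w/\lambda,\,1/p\}.
\]
\end{lemma}

\begin{proof}
The bound $1/p$ is trivial, and it suffices when $w>W/(8\Gamma)$. Otherwise, consider $k=u-t\ge8\Gamma w/\lambda$ and put $\mu=\min\{pk,1\}$, so that $W\mu\ge8\Gamma w$.

The variable $X_u$ is dominated by $\Bin(X_t,(1-p)^k)$, whose variance is at most $2\Gamma W\mu$. Since $1-p\le(1-p+p/\Gamma)(1-p/\Gamma)$, Assumption (A2) bounds its mean by
\[
W_u(1-p/\Gamma)^k+w\le W_u-\frac{W\mu}{2\Gamma}+w\le W_u-w-\frac{W\mu}{4\Gamma}.
\]
Bernstein's inequality gives $\Prob(X_u>W_u-w)\le e^{-\gamma W\mu}\le e^{-\gamma\lambda k}+e^{-\gamma W}$ for some $\gamma=\gamma(\Gamma)>0$. The weighted sum of these terms is at most $2/(\gamma\lambda)$. There are at most $1+8\Gamma w/\lambda$ other terms, and $w\ge\max\{1,\lambda\}$.
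\end{proof}

Let $m_t$ be the smallest minimiser of $L_t$. There is $R_0=R_0(\Gamma)\ge1$ such that
\begin{equation}\label{eq:R0}
|m_t-W_t|\le R_0B,\qquad L_t(y+1)-L_t(y)\le-\frac1{8\Gamma}\quad\text{for }y\le W_t-R_0B .
\end{equation}
Indeed, $L_t(\lceil y_t^\circ\rceil)\lesssim B$ by \eqref{eq:L}, and the lower bound in \eqref{eq:L} then locates $m_t$. For the second claim, convexity bounds the increment at $y$ by the slope of the chord from $y$ to $\lceil y^\circ_t\rceil$. This slope is at most $-1/(4\Gamma)+O(1/R_0)$.

Take $R\ge R_0$. Let $(\tilde L_t,\tilde C_t,\tilde G_t)$ stand for the functions of either the calibrated or the capped model. Then $0\le\tilde L_t\le L_t$, and $\tilde L_t$ is nondecreasing on $y\ge m_t$. Because hiring is always possible,
\begin{equation}\label{eq:Kmono}
\tilde C_t(x)\le K+\tilde C_t(x')\qquad\text{for }x\le x'.
\end{equation}

\paragraph{Part (a).}
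If $m_t\le x<y$, monotone coupling and \eqref{eq:Kmono} give $\tilde G_t(x)\le K+\tilde G_t(y)$. So nobody is hired when $x\ge m_t$. It remains to show that $\tilde G_t(m_t)<\tilde G_t(y)$ for $y\ge\bar y_t$. By backward induction, these two facts also show that the capped minima are attained.

Let $k=\lceil\tau\rceil$, and consider the periods $u\le T$ with $t\le u<t+k$. In these periods $|W_u-W_t|\le\Gamma^2B$. Starting from level $m_t$, hire nobody. The expected number of leavers is at most $\Gamma p\tau m_t\lesssim B$. By \eqref{eq:L}, each period costs $O(B)$ in expectation, with a constant independent of $R$.

The optimal path from level $y$ dominates $\Bin(\bar y_t,(1-\Gamma p)^{u-t})$. Since $(1-\Gamma p)^{1/p}\ge4^{-\Gamma}$, this variable has mean at least $W_u+(4^{-\Gamma}R-2\Gamma^2)B$. It is at least the floor of its mean with probability at least $1/2$. By \eqref{eq:scales} and \eqref{eq:L}, each period on this path has expected cost at least
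\[
(4^{-\Gamma}R-4\Gamma^2-1)B/(8\Gamma)
\]
in either model.

Choose $R$ so that this exceeds the previous $O(B)$ bound by $2B$. If $t+k>T$, the claim follows at once. Otherwise the path from $m_t$ saves at least $2B\tau>K$, and by \eqref{eq:Kmono} it loses at most $K$ from period $t+k$ on.

\paragraph{Part (b): upper bounds.}
Let $N_t^w(x)$ be the expectation, given $\xi^t$, of the sum in Lemma~\ref{lem:occ} with $X_t=x$. It is nondecreasing in $x$.

Starting from $x+1$, ignore one employee and imitate the optimal policy for $x$. At its first campaign, hire up to the same level. The ignored employee is present in period $u$ with probability at most $(1-p)^{u-t}$, independently of the others given $\xi$. This employee adds at most $\Gamma+1$ to the period's cost, and by \eqref{eq:R0} does not increase it when $X_u\le W_u-R_0B$. Hence
\begin{equation}\label{eq:up}
\tilde C_t(x+1)-\tilde C_t(x)\le(\Gamma+1)N_t^{R_0B}(x)\lesssim\tau+(x-\bar y_t)^+/\lambda,
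\end{equation}
where we used Lemma~\ref{lem:occ} with $w=\max\{R_0B,x-W_t\}$.

In the capped model with $x\ge\bar y_t$, neither $x$ nor $x+1$ leads to hiring, and their immediate costs are equal. The increment of $\widehat C_t$ at $x$ is then $1-\bar p_t$ times an average of increments of $\widehat C_{t+1}$. Backward induction extends the bound $O(\tau)$ to all $x$, with the same constant.

\paragraph{Part (b): lower bounds.}
Let $\varphi$ be the supremum of $(\tilde C_t(x)-\tilde C_t(x+1))^+$ over $t$, $x$ and $\xi^t$. By \eqref{eq:Kmono}, $\varphi\le K$. For $x\ge m_t$ the difference is at most $(1-p)\varphi$, since nobody is hired and $\tilde L_t$ is nondecreasing.

Now let $x<m_t$ and $z=x+1$. Let $\sigma$ be the first hiring period of the optimal policy from $z$, with $\sigma=T+1$ if there is none. Put $k=\lceil1/p\rceil$. Starting from $x$, imitate this policy with one fictitious employee. Match its level if it hires before period $t+k$, and otherwise act optimally from $t+k$ on. This gives
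\begin{equation}\label{eq:down}
\tilde C_t(x)-\tilde C_t(z)\le(\Gamma+1)\,\E_t\min\{\sigma-t,k\}+\varphi/e .
\end{equation}

We bound the waiting time by testing it against an immediate campaign of size $n=\lceil B\rceil$. Starting from $z+n$, hire nobody before $\sigma$ and act optimally from then on. Let $X$ be the path of the original $z$ employees without hiring. Let $E_u$ count the extra employees present in period $u$. Given $\xi$, it is independent of $X$ and has mean $nq_u$, where
\[
(1-\Gamma p)^{u-t}\le q_u\le(1-p)^{u-t}.
\]
Put $w=R_0B+n$. By \eqref{eq:R0}, the extra cost in a period $u<\sigma$ is at most
\[
E_u\Big(-\frac1{8\Gamma}+(\Gamma+2)\ind\{X_u>W_u-w\}\Big).
\]
By \eqref{eq:up}, the extra cost from period $\sigma$ on is at most
\[
(\Gamma+1)E_\sigma N_\sigma^{R_0B}(X_\sigma+n)\le(\Gamma+1)E_\sigma N^w_\sigma(X_\sigma).
\]
Take expectations, and use \eqref{eq:Kmono} and the Markov property at $\sigma$. We obtain
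\[
-K\le\tilde C_t(z+n)-\tilde C_t(z)\le-\frac n{8\Gamma}\,\E_t\sum_{t\le u<\sigma}q_u+(\Gamma+2)\,n\,N_t^w(z).
\]
Here $K/n\le\tau$, and $N^w_t(z)\lesssim\tau$ by Lemma~\ref{lem:occ}. Since $q_u\ge4^{-\Gamma}$ for $u<t+k$, it follows that $\E_t\min\{\sigma-t,k\}\lesssim\tau$. With \eqref{eq:down} we get $\varphi\le\max\{(1-p)\varphi,\,O(\tau)+\varphi/e\}$, and hence $\varphi\lesssim\tau$.

\paragraph{Part (c).}
Use the optimal policy of the capped model in the calibrated model. Its cost increases by at most $(\Gamma+1)\sum_t\E(y_t-\bar y_t)^+$. This is $O(T)$ by part (a) and Lemma~\ref{lem:over}, applied with $a_t=W_t$, $q_t=p$, $\delta=1/\Gamma$ and $w=RB$.

\paragraph{Part (d).}
Nonnegativity follows from \eqref{eq:L}. For the first upper bound, top up to $\lceil W_t\rceil$ in period 1 and every $\lceil\tau\rceil$ periods thereafter. Since $\tau\le\Gamma T$, the fixed costs are $O(KT/\tau)=O(BT)$. The expected shortfall below $W_t$ is $O(\lambda\tau)=O(B)$, and the expected surplus is $O(1)$ by Lemma~\ref{lem:over}. Thus $V\lesssim BT$ by \eqref{eq:L}.

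For the second, top up to $\lceil y_t^\circ\rceil$ in every period. By \eqref{eq:drift}, which uses only (A2) and $\bar p_{u+1}\ge p$, Lemma~\ref{lem:over} applies with $a_t=y^\circ_t$, $q_t=\bar p_t$, $\delta=1/(2\Gamma^2)$ and $w=1$. Hence $\E|y_t-y^\circ_t|\lesssim1$ and $V\lesssim(K+1+\sqrt\lambda)T$. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

Take $h=1$, so that $\ell_t(x)=|x-W_t|$. We omit the constant $\sum_tW_t$ from all costs.

\paragraph{Part (a).}
Let $\Gamma=100$, $p\le10^{-4}$, $x_0=0$, $W_t=W':=\Gamma W$ and $T=\lceil4/(\Gamma p)\rceil$. Let $p_{it}=\Gamma p$ and
\[
p'_{it}=\Gamma p-(\Gamma-1)p\min\{1,|x_{t-1}-W_{t-1}|/W\}.
\]
Suppose the calibrated policy never hires after period $t$. Put $z_k=y(1-\Gamma p)^k$. Jensen's inequality gives
\[
G_t(0)-G_t(y)\le\sum_{k=1}^{T-t+1}\big(W'-|z_k-W'|\big)\le\sum_{k\ge1}z_k\ind\{z_k\le2W'\}\le\frac{2W'}{\Gamma p}=K .
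\]
So $s_t=0$. By backward induction the policy never hires, and it costs $W'T\ge2K$.

Alternatively, hire $(\Gamma-1)W$ people in period 1. From period 2 on, their resignation probability is $p$. The expected shortage is at most $W+W'(\Gamma p+pT)\le W'/10$ in each period. This policy costs at most $0.6\,W'T$, so the gap is at least $0.4\,W'T\ge KpT$.

\paragraph{Part (b).}
Let $x_0=W_t=W$, $T=\lceil1/p\rceil$ and $\theta=0$. Let the $p_{it}$ be independent and uniform on $\{p,2p\}$. They have mean $\bar p=3p/2$ and variance $v=p^2/4$. Fix $p$ and let $W\to\infty$. Write $g>3/4$ for the mean absolute value of a standard normal variable.

For a blind policy, departures are $\Bin(y_t,\bar p)$. By the central limit theorem, each period costs at least
\[
\min_y\E|\Bin(y,1-\bar p)-W|=(g+o(1))\sqrt{\bar pW}.
\]

An informed policy can hire the smallest number of people that brings expected survivors to at least $W$. By induction $\E(x_t-W)^2=O(W)$, with a constant that may depend on $p$. So it hires $(1+o(1))W\bar p/(1-\bar p)$ people in each period, with probability tending to one. Incumbents contribute variance $(\bar p-\bar p^2-v+o(1))W$, and recruits contribute $(\bar p^2+o(1))W$. Each period therefore costs $(g+o(1))\sqrt{(\bar p-v)W}$. The claim follows because
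\[
g\big(\sqrt{\bar p}-\sqrt{\bar p-v}\big)\ge\frac{gv}{2\sqrt{\bar p}}>\frac{p^{3/2}}{20}.
\]

\paragraph{Part (c).}
Here $O(\cdot)$ hides absolute constants. Fix a small $\delta>0$. Let $\Gamma=\delta^{-2}$, $\theta=0$, $m=\lfloor\delta/p\rfloor$ and $T=3m$, with $p$ small enough that $m\ge\delta/(2p)$. Each of the $x_0=W$ initial employees is a \emph{mover} with probability $1/2$. Movers resign with probability $\Gamma p$ after period $m$. All other resignation probabilities equal $p$.

Let $I_t$ count the initial employees remaining at the end of period $t$, and set $W_t=W(1-p)^t+\E I_t$. Then $W\le W_t\le2W$ and $1-\Gamma p\le W_{t+1}/W_t\le1$, and the remaining assumptions are immediate.

Let $\Theta$ be the initial number of non-movers minus $W/2$. For large $W$, $\mu:=\E\Theta^+\ge\sqrt W/6$. For $t\le m$, the variance of $I_t$ is at most $\delta W$. For $t>m$, put $a_t=(1-\Gamma p)^{t-m}$. Given the types, $I_t-\E I_t$ has variance at most $(3\delta+a_t)W$, and its mean is within $(3\delta+a_t)|\Theta|$ of $\Theta$. Since $\sum_{t>m}\sqrt{a_t}\le2/(\Gamma p)\le4\delta m$, we obtain
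\[
\sum_t\E\big|I_t-\E I_t-\Theta\ind\{t>m\}\big|=O(\sqrt\delta)\,m\sqrt W .
\]

For any policy of finite cost, put $\alpha_t=\sum_{s\le t}Q_s(1-p)^{1-s}-W$. This sequence is nondecreasing. The number of recruits remaining at the end of period $t$ equals $(1-p)^t(W+\alpha_t)$ plus an error. By the orthogonality used in Lemma~\ref{lem:dep}, this error has second moment at most $3\delta\,\E(W+\alpha_t)$. Define
\[
\mathcal D=\sum_t\E\big|\alpha_t+\Theta\ind\{t>m\}\big| .
\]
Since $\sum_t\E|\alpha_t|\le\mathcal D+m\sqrt W$, the cost of the policy differs from $\mathcal D$ by $O(\sqrt\delta)(\mathcal D+m\sqrt W)$.

An informed policy can hire $W-\Theta^+$ people in period 1 and $\Theta^-$ people in period $m+1$. This gives $\mathcal D\le(1+4\delta)m\mu$.

For a blind policy, $\alpha_m$ is independent of $\Theta$, because types have no effect up to period $m$. Monotonicity gives $|\alpha_t|\ge\alpha_m^-$ for $t\le m$. It also gives $|\alpha_t+\Theta|\ge\Theta^+-\alpha_m^-\ind\{\Theta>0\}$ for $t>m$. Hence
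\[
\mathcal D\ge m\,\E\alpha_m^-+2m\big(\mu-\tfrac12\E\alpha_m^-\big)=2m\mu .
\]
The difference in cost is at least $m\mu-O(\sqrt\delta)\,m\sqrt W$. For small $\delta$, this exceeds $T\sqrt W/40$. \qed

\end{document}
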